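\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Vs}{V_{\mathrm{sig}}}
\newcommand{\Vo}{V_{\mathrm{obs}}}
\newcommand{\Vb}{V_{\mathrm{BSE}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Price of the Follower's Private Information\\ in Commitment with Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a Bayesian Stackelberg game with signaling, the leader hides her realized action and the follower hides his type. Li and Zhu asked which advantage is larger, and showed that signaling never hurts the leader. This work gives a sharp quantitative answer, with no assumption on the follower's payoffs. The benchmark is a leader who sees the type $\theta$ before signaling and earns $v_\theta$. Against a follower with two actions, an uninformed leader can always earn the optimal revenue of a seller whose buyer has value $v_\theta$ and a budget. In deterrence games the budget is $1/2$, and this revenue is exactly her worst-case payoff. Consequently, in deterrence games with $M$ leader actions, private information costs her a factor $(1+o(1))\ln M$ in the worst case, compared with $\Theta(M)$ without signaling. With more follower actions, a leader who cares only about the response has a guarantee independent of $M$ if and only if her worst response is unique. Finally, if the type in a deterrence game also carries $I$ nats of information about the leader's action, her worst-case payoff is of order $Ve^{-I/V}/\ln(e/V)$, where $V$ is the benchmark payoff.
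\end{abstract}

\section{Introduction}
Information asymmetry tends to favor the party who holds the information. In a Bayesian Stackelberg game, both parties hold some. The follower knows his payoffs, and the leader knows which action was drawn from her mixed strategy. She can use this knowledge by asking the follower for his type and sending a signal that depends on the report. He can use his by misreporting and then disobeying.

Li and Zhu \cite{LZ} asked whether the leader's advantage outweighs the follower's in this game. They showed that her payoff with signaling is at least her Bayesian Stackelberg equilibrium (BSE) payoff. That inequality holds because she may stay silent, so it does not measure either advantage. The quantitative question remains: \emph{How much of what the leader would earn by observing the follower's type can she secure when she has to ask for it?}

The obstacle is that a type is an entire payoff matrix, so the leader faces multidimensional screening without money. We show that the worst case of this problem is one-dimensional. Let $v_\theta$ be what she would earn if she saw the type $\theta$ before signaling. The leader lets the follower design his own experiment and fixes only the payoff that it must deliver to her. This payoff acts as a price, and $v_\theta$ acts as his willingness to pay.

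Our contributions are three-fold. 1) For two follower actions, the leader is guaranteed the optimal revenue from a budget-constrained buyer with value $v_\theta$. For deterrence games this is the exact worst case for every finitely supported law of $v_\theta$ on $(0,1)$ (Theorem~\ref{thm:two}). It follows that signaling lowers the price of private information from linear to logarithmic in the number of leader actions. 2) For more follower actions, we determine the worst case for a leader who cares only about the response, exactly over a range of values and within a factor of two in general (Theorem~\ref{thm:many}). 3) When the follower is also partly informed about the leader's action, we determine the worst case in deterrence games up to absolute constants (Theorem~\ref{thm:leak}). Private information about payoffs, however rich, costs a logarithmic factor. Private information about the leader's action costs an exponential one.

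\section{A Running Example}\label{sec:example}
Consider a version of the market entry game of \cite{Xu16,LZ} with an even number $M$ of products. An incumbent (the leader) secretly invests in one product. She earns $1$ if a start-up (the follower) stays out, and $0$ otherwise. The start-up's type is a uniformly random pair $(i,S)$, where $S$ is a set of $M/2$ products and $i\notin S$. Staying out pays him $0$. Entering pays $1-M$ if she invests in $i$, pays $1+M$ if she invests in $S$, and pays $1$ otherwise.

Without signaling, a mixed strategy $x$ deters $(i,S)$ only if $x_i>\sum_{l\in S}x_l$. Given the set $S\cup\{i\}$, this holds for at most one choice of $i$. The BSE payoff is therefore at most $2/(M+2)$.

Now let her invest uniformly at random and announce: \emph{name any half of the products, and I will tell you whether my investment is among them.} If the start-up names $S$ and hears ``no'', entering pays him $-1$ in expectation. So it is not optimal for him to enter after both answers. Whichever half he finally names, he stays out with probability at least $1/2$. One answer to a question of his own choosing has multiplied her payoff by at least $M/4$.

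The same offer cannot enforce a larger fraction. If she asks him to name $90\%$ of the products, he may stay out on the other $10\%$. This possibility of reversing the signal is the source of the budget in Theorem~\ref{thm:two}.

\subsection{Related Works}
\paragraph{Signaling Commitment}
Commitment to correlated strategies is studied in \cite{CK}. Xu et al.\ \cite{Xu16} introduced its Bayesian version with type reports and solved it by linear programming; see \cite{CMG} for persuasion with type reports. Li and Zhu \cite{LZ} describe the equilibrium geometrically. Leakage of the leader's action is studied in \cite{Xu15}. These works compute or describe an optimum, whereas we bound its value over all follower populations.

\paragraph{Privately Informed Receivers}
For a fixed mixed strategy, our problem is Bayesian persuasion \cite{KG} of a privately informed receiver. With two actions and suitably ordered types, asking for the type does not help \cite{KMZL,GS}. With more actions it can help by a factor equal to the number of types \cite{CS}. The idea that compliance in unfavorable states acts as a price appears, for one-dimensional types, in \cite{GS} and \cite{Kuw}. Our types are arbitrary, and our comparison is with a leader who observes them.

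\paragraph{Robust Design}
The closest work is that of Babichenko et al.\ \cite{BTXZ}, who use the same benchmark for a sender who cannot ask for the type. For arbitrary receiver payoffs and $M$ states, her additive regret is at least $1-2/\sqrt M$, and our example is in the spirit of that bound. If she knows how the receiver ranks the states, a random threshold gives regret at most $1/e$ and a logarithmic ratio. We show that type reports give regret at most $1/2$ and a logarithmic ratio with no knowledge of the ranking.

Our menus use the idea of a quota \cite{JS,Fra,BGL}. In those works the designer controls the decision, while here the follower can disobey. We also use standard facts about pricing \cite{Mye}, budgets \cite{LR}, and the log-uniform price and equal-revenue law of robust pricing \cite{BS,Car}.

\section{Signaling in Bayesian Stackelberg Games}
Write $[M]=\{1,\dots,M\}$ and let $\Delta_M$ be the probability simplex, with uniform element $\bar x$. For $z\in\R^M$, put $\E_x[z]=\sum_i x_iz_i$. Operations on vectors are entrywise, scalars are identified with constant vectors, and $e_i$ is the $i$-th unit vector. Positive and negative parts are $z^+$ and $z^-$.

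\subsection{The Model}
The leader has actions $i\in[M]$ and the follower has actions $j\in\{0,\dots,k\}$. His type $\theta$ is drawn from a law $\mu$ on a finite set. The leader's payoff is $L(i,j)\ge0$, and the follower's payoff $F^\theta(i,j)$ is arbitrary.

A \emph{signaling commitment} consists of $x\in\Delta_M$ and, for every report $\theta$, a nonnegative matrix $C^\theta$ with row sums $x$. The entry $C^\theta_{ij}$ is the probability that she plays $i$ and recommends $j$. The commitment is \emph{incentive compatible} if
\begin{equation}\label{eq:ic}
\sum_{i,j}C^\theta_{ij}F^\theta(i,j)\ \ge\ \sum_{i,j}C^{\theta'}_{ij}F^\theta(i,d(j))\tag{IC}
\end{equation}
for all types $\theta,\theta'$ and all maps $d$ from recommendations to actions. The constraints with $\theta'=\theta$ say that $C^\theta$ is \emph{obedient}.

\subsection{The Solution Concept and the Benchmark}
\begin{definition}
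Let $\Vs(x)$ be the maximum of $\sum_\theta\mu(\theta)\sum_{i,j}C^\theta_{ij}L(i,j)$ subject to \eqref{eq:ic}. Let $v_\theta(x)$ be the maximum of $\sum_{i,j}C^\theta_{ij}L(i,j)$ subject to obedience alone. Let $G_x$ be the law of $v_\theta(x)$ and $\Vo(x)$ its mean. Finally, let $\Vs=\max_x\Vs(x)$ and $\Vo=\max_x\Vo(x)$.
\end{definition}

Thus $\Vs$ is the value of the program (sigLP) in \cite{LZ}, in which ties favor the leader. The benchmark $\Vo$ is the payoff of a leader who sees the type after acting and before signaling. If $\Vb$ is her optimal payoff without signals, then $\Vb\le\Vs\le\Vo$.

We describe commitments through menus, using the revelation principle. Fix $x$. Call a vector $(\pi_\theta)$ \emph{guaranteed} if some incentive compatible commitment with this $x$ pays the leader at least $\pi_\theta$ against each type $\theta$.

\begin{lemma}\label{lem:menu}
Given a compact menu of two-signal experiments about the leader's action, assign to each type any experiment and response rule that are jointly optimal for him. The resulting matrices $C^\theta$ satisfy \eqref{eq:ic}. Moreover, the guaranteed vectors form a closed convex set, so guarantees from different menus may be averaged.
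\end{lemma}
\begin{proof}
Imitating another type and applying $d$ amounts to choosing another experiment and response rule. For fixed $x$, the commitments satisfying \eqref{eq:ic} form a polytope on which payoffs are linear.
\end{proof}

When $k=1$, we write $C_{i1}=x_iy_i$ and call $y\in[0,1]^M$ a \emph{test}. Put $a_\theta=F^\theta(\cdot,1)-F^\theta(\cdot,0)$. Up to a constant, the follower's utility is $\E_x[a_\theta y]$. A follower who is offered $y$ can realize $y$, its \emph{reversal} $1-y$, or one of the constants $0$ and $1$. The test is obedient if and only if $\E_x[a_\theta y]\ge\max\{0,\E_x[a_\theta]\}$. A \emph{deterrence game} is a game with $k=1$ and $L(i,j)=j$, as in Section~\ref{sec:example}.

\section{Characterization of the Leader's Guarantee}
\subsection{Signaling as Pricing}
For a law $G$ with bounded support in $[0,\infty)$ and a budget $B\in[0,\infty]$, define
\[
\Rev_B(G)=\sup\big\{\E[Q\,\one\{Q\le v\}]\ :\ Q\ge0,\ \E Q\le B\big\},
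\]
where $v\sim G$ and the random price $Q$ is independent of $v$. Prices above the support of $G$ may be replaced by $0$, and rounding $Q$ down to a grid loses at most the mesh. So finitely supported prices give the same supremum. Also $\Rev_\infty(G)=\max_q q\,\pr(v\ge q)$.

This quantity is the optimal revenue from selling one item to a buyer who cannot pay more than $B$. We need only the following direction of that standard fact.

\begin{lemma}\label{lem:price}
Let $G$ have finite support in $(0,\infty)$. Suppose that functions $r\le1$ and $0\le p\le B$ on the support satisfy
\[
\alpha r(\alpha)-p(\alpha)\ge\max\{0,\ \alpha r(\alpha')-p(\alpha')\}\qquad\text{for all }\alpha,\alpha'.
\]
Then $\E_{\alpha\sim G}[p(\alpha)]\le\Rev_B(G)$.
\end{lemma}
\begin{proof}
List the support as $\alpha_1<\dots<\alpha_n$, write $r_l,p_l$ for the values at $\alpha_l$, and put $\alpha_0=r_0=p_0=0$. The hypotheses give
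\[
\alpha_{l-1}(r_l-r_{l-1})\le p_l-p_{l-1}\le\alpha_l(r_l-r_{l-1}).
\]
Hence $r_l\ge r_{l-1}$, and $p_l-p_{l-1}=q_l(r_l-r_{l-1})$ for some $q_l\in[0,\alpha_l]$. Let $Q=q_l$ with probability $r_l-r_{l-1}$, and $Q=0$ with the remaining probability. Then $\E Q=p_n\le B$ and $\E[Q\one\{Q\le\alpha_l\}]\ge p_l$.
\end{proof}

\begin{theorem}\label{thm:two}
Suppose that the follower has two actions.
\begin{enumerate}
\item[(a)] In every game and for every $x$,
\[
\Vs(x)\ge\Rev_B(G_x),\qquad\text{where }B=\tfrac12\E_x[L(\cdot,0)+L(\cdot,1)].
\]
More precisely, for every finitely supported $Q\ge0$ with $\E Q\le B$, one menu, depending only on $L$, $x$ and the law of $Q$, earns at least $\E[Q\one\{Q\le v_\theta(x)\}]$ against every possible type $\theta$.
\item[(b)] Let $M\ge3$ and let $G$ have finite support in $[1/M,1-1/M]$. There is a deterrence game with $M$ leader actions in which $G_{\bar x}=G$, $\Vo$ is the mean of $G$, and
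\[
\Vs=\Rev_{1/2}(G).
\]
\end{enumerate}
\end{theorem}

The budget $B$ is the leader's payoff against a follower who tosses a fair coin. Part (b) bounds her payoff even though she is free to choose another mixed strategy.

\begin{proof}[Proof of (a)]
Let $P(y)$ be the leader's payoff when the test $y$ is realized. The function $P$ is affine, and $P(y)+P(1-y)=2B$. Label the follower's actions so that $\ell:=P(0)\le B$.

Let $Q$ take the values $q_1<\dots<q_n$ with probabilities $\omega_1,\dots,\omega_n$. Choose $\omega'_l\in[0,\omega_l]$ successively so that, for $0\le m\le n$,
\[
P_m:=\ell+\sum_{l\le m}\omega'_l(q_l-\ell)^+=\min\Big\{B,\ \ell+\sum_{l\le m}\omega_l(q_l-\ell)^+\Big\}.
\]
The numbers $P_m$ are nondecreasing. Since $\ell\ge0$ and $\E Q\le B$,
\begin{equation}\label{eq:level}
\sum_{l\le m}\omega_lq_l\le P_m\le B .
\end{equation}
A \emph{test of level $m$} is a sum $\sum_{l\le m}\omega'_ly_l$, where each $y_l$ is any test with $P(y_l)=\max\{q_l,\ell\}$. It pays the leader exactly $P_m$. The menu consists of all tests of all levels. It is compact and contains $0$, so the follower's options are these tests and their reversals.

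Fix a type with vector $a$ and value $v=v_\theta(x)$. Let $m$ be the number of prices $q_l\le v$. There is a test $y^*$ with $P(y^*)=v$ and $\E_x[ay^*]\ge0$. For each $l\le m$, some multiple $y_l=t_ly^*$ with $t_l\in[0,1]$ has $P(y_l)=\max\{q_l,\ell\}$, and it satisfies $\E_x[ay_l]\ge0$. By adding the terms $\omega'_ly_l$, any test of a level below $m$ can be raised to level $m$ without lowering the follower's utility.

Hence some optimal option is either a test of level at least $m$ or a reversal. The former pays at least $P_m$, and the latter pays at least $B\ge P_m$. Now apply \eqref{eq:level} and Lemma~\ref{lem:menu}.
\end{proof}

\begin{proof}[Proof of (b)]
A type is $(i,i',\alpha)$, where $(i,i')$ is a uniform ordered pair of distinct leader actions and $\alpha\sim G$ is independent of it. Put
\[
a_{(i,i',\alpha)}=\alpha M(e_i-e_{i'})-1 .
\]
Obedience forces $\E_x[y]\le\alpha Mx_i$, so $\Vo(x)\le\E\alpha$ for every $x$. At $\bar x$, the test with $y_i=1$, $y_{i'}=0$ and all other entries $(\alpha M-1)/(M-2)$ is obedient and has mean $\alpha$. Thus $G_{\bar x}=G$ and $\Vo=\E\alpha$.

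Take any $x$ and any incentive compatible tests $y^\theta$. For fixed $\alpha$, let $r(\alpha)$ and $p(\alpha)$ be the averages over $(i,i')$ of
\[
M(x_iy^\theta_i-x_{i'}y^\theta_{i'})\qquad\text{and}\qquad\E_x[y^\theta],
\]
respectively. Then $r\le1$, because $Mx_i$ has average $1$. A type may misreport only $\alpha$, or always play $0$. Averaging these constraints gives the displayed hypothesis of Lemma~\ref{lem:price}.

It remains to establish the budget. Let $a,y$ belong to $(i,i',\alpha)$, and let $a',y'$ belong to $(i',i,\alpha)$. Each of these types can take the other's test and reverse it. Adding the two constraints gives
\[
\E_x[(a+a')(y+y'-1)]\ge0 .
\]
Since $a+a'=-2$, we obtain $\E_x[y+y']\le1$, and hence $p\le1/2$. Lemma~\ref{lem:price} gives $\Vs(x)\le\Rev_{1/2}(G)$. Part (a) gives equality at $\bar x$.
\end{proof}

\paragraph{Tie-breaking}
Every tie-breaking rule produces an outcome satisfying \eqref{eq:ic}, so all upper bounds on $\Vs$ in this paper apply to every rule. Part (a) is also robust if no $a_\theta$ has a zero entry. If $a<0$ on the support of $x$, then $v=\ell$, and every option pays at least $\ell$. Otherwise, mixing a little of $\one\{a>0\}$ into $y^*$ makes $\E_x[ay^*]$ positive. Each increase in $P_m$ that uses prices strictly below $v$ is then strictly profitable for the follower. So slightly lower prices approach the bound under every rule.

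\medskip
Theorem~\ref{thm:two} determines the exact relation between the two payoffs. Let $\rho_0\approx0.203$ be the root in $(0,1)$ of $\ln(1/\rho)=2(1-\rho)$, and let $V_0=\rho_0\ln(e/\rho_0)\approx0.527$. Put $\varphi(0)=0$ and
\[
\varphi(V)=\begin{cases}\text{the root $\rho\in(0,\rho_0]$ of }\rho\ln(e/\rho)=V,&0<V\le V_0,\\[3pt]
\dfrac{V-\rho_0}{2(1-\rho_0)},&V_0\le V\le1.\end{cases}
\]
Thus $\varphi(V)\sim V/\ln(1/V)$ as $V\to0$, and $\varphi(1)=1/2$. The next two results are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:curve}
In every deterrence game, $\Vs(x)\ge\varphi(\Vo(x))$ for all $x$. For every $V\in(0,1]$ and $\epsilon>0$, some deterrence game has $\Vo\ge V-\epsilon$ and $\Vs\le\varphi(V)$. Moreover, a menu that depends only on $x$ earns at least $v_\theta(x)-1/2$ against every type.
\end{corollary}

\begin{corollary}\label{cor:log}
Among deterrence games with $M\ge3$ leader actions and $\Vo>0$, the supremum of $\Vo/\Vs$ lies between $\ln M$ and $(1+o(1))\ln M$. The supremum of $\Vo/\Vb$ is $\Theta(M)$.
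\end{corollary}

\subsection{More Than Two Follower Actions}
Let $k\ge2$, and suppose that the leader cares only about the response:
\[
L(i,j)=L_j,\qquad 0=L_0\le L_1\le\dots\le L_k,\qquad L_k>0.
\]
For $q\ge0$ and $v\in[0,L_k]$, define
\[
\Lambda(q)=\max\Big\{\sum_{j=1}^kL_jp_j\ :\ 0\le p_j\le q,\ \sum_{j=1}^kp_j\le1\Big\},\qquad
\psi(v)=\min\{q\ge0:\Lambda(q)\ge v\}.
\]
Earning $v$ requires inducing some nonzero action with probability at least $\psi(v)$. Note that $\psi\le1$ and $\Lambda(\psi(v))=v$. Let
\[
W_b(G)=\max_{0\le q\le b}q\,\pr_{v\sim G}\big(\psi(v)\ge q\big).
\]

\begin{theorem}\label{thm:many}
Fix $L_0,\dots,L_k$ as above.
\begin{enumerate}
\item[(a)] In every game and for every $x$, $\Vs(x)\ge L_1W_{1/2}(G_x)$.
\item[(b)] Let $G$ have finite support in $(0,L_k]$ and let $\epsilon>0$. There is a game with $\Vs\le L_1W_1(G)+\epsilon$ in which $v_\theta(\bar x)$ is within $\epsilon$ of a function of $\theta$ whose law is $G$.
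\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For (a), offer every two-signal experiment whose first signal has probability $q$. For (b), each nonzero action is attractive on its own small set of leader actions, but the follower cares mainly about action $1$. The small sets come in many nested sizes. A type with finer sets can fit all of them inside one set of a coarser type, and use the signal meant for that set to play action $1$. Each use of an action $j\ge2$ therefore raises the utility owed to finer types. Since utility is bounded, those actions must be rare. The full proof is in Appendix~\ref{app:many}.
\end{proof}

We always have $W_1\le2W_{1/2}$. The two are equal when $G$ is supported on $[0,(L_{k-1}+L_k)/2]$, and then the theorem gives the exact worst case. In particular, when $G$ is supported on $[0,(L_1+\dots+L_k)/k]$, the worst case is
\[
\frac{L_1}{L_1+\dots+L_k}\,\Rev_\infty(G).
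\]
A positive guarantee independent of $M$ thus exists exactly when the leader's worst response is unique. If $L_1=0$, the follower's private information can take her from nearly $L_k$ to nearly $0$, even when he has only three actions.

\section{Signaling When the Leader's Action Leaks}
So far, the follower has known nothing about the realized action. We now consider deterrence games in which his type is drawn from a channel $\mu(\theta\mid i)$ after the leader plays $i$. The type describes both his payoffs and whatever he has learned by surveillance.

Given $x$, let $\mu(\theta)=\sum_ix_i\mu(\theta\mid i)$. For types of positive probability, put
\[
f_\theta(i)=\frac{\mu(\theta\mid i)}{\mu(\theta)},\qquad a_\theta=f_\theta\cdot\big(F^\theta(\cdot,1)-F^\theta(\cdot,0)\big).
\]
Conditional on $\theta$, a realized test $y$ gives the follower $\E_x[a_\theta y]$, up to a constant, and gives the leader $\E_x[f_\theta y]$. We define incentive compatibility, $\Vs$, $v_\theta$ and $\Vo$ with these payoffs. Lemma~\ref{lem:menu} is unchanged. The size of the leak is the mutual information
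\[
I(x)=\sum_\theta\mu(\theta)\,\E_x[f_\theta\ln f_\theta].
\]

The menus of Theorem~\ref{thm:two} no longer suffice. The follower can pay the price by staying out on actions that he knows the leader has not played.

\begin{theorem}\label{thm:leak}
Let $\Phi(V,I)=Ve^{-I/V}/\ln(e/V)$.
\begin{enumerate}
\item[(a)] In every deterrence game with leakage, and for every $x$ with $\Vo(x)>0$,
\[
\Vs(x)\ge\tfrac1{710}\,\Phi\big(\Vo(x),I(x)\big).
\]
A random menu depending only on $x$, $\Vo(x)$ and $I(x)$ achieves this bound.
\item[(b)] For all $V\in(0,1)$ and $I\ge0$, some such game has $\Vo(\bar x)\ge V$, $I(\bar x)\le I$ and $\Vs\le3\,\Phi(V,I)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
For (a), the follower earns access to a test of his choice in proportion to the volume of a second test, which the leader applies at a low intensity. He either fills a large volume, much of which must lie on plausible actions, or takes every action that is cheap for him. Randomizing the intensity turns the resulting bound into a logarithm, which relative entropy controls. For (b), staying out is made slightly more costly, after weighting by $f_\theta$, on the actions that the follower knows to be likely. Incentive compatibility then prevents the leader from concentrating on them. The full proof is in Appendix~\ref{app:leak}.
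\end{proof}

\section{Conclusion}
This paper measures the two information advantages in a Bayesian Stackelberg game against each other. Against a follower with two actions, the leader can sell information about her action for compliance, and in deterrence games her worst case is exactly that of a seller facing a buyer with budget $1/2$. This guarantee does not deteriorate with the number of types or of leader actions. It disappears when there are two worst responses, and it decays exponentially as her action leaks. The exact constant in Theorem~\ref{thm:leak}, the factor of at most two at high values in Theorem~\ref{thm:many}, and the exact worst case for each action-dependent payoff $L$ remain open.

\appendix
\section{Full Proofs}
\subsection{Proofs of Corollaries~\ref{cor:curve} and~\ref{cor:log}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:curve}]
For $0<\rho\le\rho_0$, let $Q$ have density $1/(q\ln(1/\rho))$ on $[\rho,1]$. Then $\E Q=(1-\rho)/\ln(1/\rho)\le1/2$, and Theorem~\ref{thm:two}(a) gives
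\begin{equation}\label{eq:logprice}
\Vs(x)\ge\frac{\E\,(v_\theta(x)-\rho)^+}{\ln(1/\rho)}\ge\frac{\Vo(x)-\rho}{\ln(1/\rho)} .
\end{equation}
Take $\rho=\varphi(\Vo(x))$ if $0<\Vo(x)\le V_0$, and $\rho=\rho_0$ if $\Vo(x)>V_0$. In both cases the right side equals $\varphi(\Vo(x))$.

For tightness, let $G^\rho$ be the law on $[\rho,1]$ with $\pr(v\ge q)=\rho/q$. Its mean is $\rho\ln(e/\rho)$, and $\Rev_\infty(G^\rho)=\rho$. If $V\le V_0$, take $G=G^{\varphi(V)}$. If $V=(1-\beta)V_0+\beta$ with $\beta\in[0,1]$, let $G$ be the mixture of $G^{\rho_0}$ and an atom at $1$, with weight $\beta$ on the atom. Then
\[
\Rev_{1/2}(G)\le(1-\beta)\rho_0+\beta/2=\varphi(V).
\]
In both cases $G$ has mean $V$ and $\Rev_{1/2}(G)\le\varphi(V)$. For large $M$, round the values down to $\{1/M,\dots,(M-1)/M\}$. This lowers the mean by at most $1/M$ and does not raise the revenue. Apply Theorem~\ref{thm:two}(b).

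The last claim follows from Theorem~\ref{thm:two}(a) with $Q\equiv1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $\pi$ be the probability that $a_\theta$ has a nonnegative entry. All other types have $v_\theta(x)=0$ for every $x$, so $\Vo\le\pi$. Some pure action deters a mass of at least $\pi/M$. Hence
\[
\Vo\ge\Vb\ge\pi/M\ge\Vo/M .
\]
Together with Section~\ref{sec:example}, with one action duplicated if $M$ is odd, this proves the claim about $\Vb$.

At a maximizer of $\Vo(x)$, the first inequality in \eqref{eq:logprice} gives
\[
\Vs\ge\frac{\Vo-\pi\rho}{\ln(1/\rho)}\ge\Vo\,\frac{1-M\rho}{\ln(1/\rho)} .
\]
For large $M$, take $\rho=1/(M\ln M)$ to obtain the upper bound. For the lower bound, round $G^{1/M}$ down to $\{1/M,\dots,(M-1)/M\}$. The mean is at least $(\ln M)/M$ and the revenue is at most $1/M$. Apply Theorem~\ref{thm:two}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}
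\begin{proof}[Proof of (a)]
Fix $q\in(0,1/2]$, and offer all two-signal experiments whose first signal has probability $q$. Every response rule other than always playing $0$ pays the leader at least $L_1q$.

Suppose that $\psi(v_\theta(x))\ge q$. An optimal obedient matrix for $\theta$ recommends some $j\ge1$ with probability $p_j\ge q$. Use its $j$-th column, scaled by $q/p_j$, as the first signal. By obedience, playing $j$ on this signal and $0$ otherwise is at least as good for $\theta$ as always playing $0$. So some optimal choice of $\theta$ pays the leader at least $L_1q$. Apply Lemma~\ref{lem:menu} and maximize over $q$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{The game.} Let $\alpha=\psi(v)$ with $v\sim G$. Let $\tau>0$ be the minimum of $1/k$ and the smallest value of $\alpha$. Fix $\delta\in(0,\tau)$, integers $n\ge1/\delta$ and $H\ge2$, and $\eta>0$. Put $\lambda_1=1$, $\lambda_2=\dots=\lambda_k=\delta$ and $\lambda=\sum_j\lambda_j$, so that $1+\delta\le\lambda\le2$.

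The leader's actions are the words in $[n]^H$. For a word $u$ of length $h$, let $Z_u$ be $n^h$ times the indicator of the actions that begin with $u$. A type is $(h,w,g,\alpha)$. Here $h$ is uniform in $[H]$, the word $w$ is uniform in $[n]^{h-1}$ given $h$, and $g=(g_1,\dots,g_k)$ is a uniform tuple of distinct letters. The components $(h,w)$, $g$ and $\alpha$ are independent. The payoffs are
\[
F(\cdot,0)=0,\qquad F(\cdot,1)=\alpha\sum_{j=1}^k\lambda_jZ_{wg_j}-1,\qquad F(\cdot,j)=\eta\,(\alpha Z_{wg_j}-1)\quad(j\ge2).
\]

\emph{The benchmark.} At $\bar x$, obedience bounds the probability of each nonzero action by $\lambda\alpha$. Thus $v_\theta(\bar x)\le\Lambda(\lambda\alpha)\le\lambda\Lambda(\alpha)$.

Conversely, let $p^*$ attain $\Lambda(\alpha)$, and put $p_j=\delta+(1-\delta/\tau)p^*_j$. Then $\delta\le p_j\le\alpha$ and $\sum_jp_j\le1$. Recommend $j$ on all words beginning with $wg_j$, which have mass $n^{-h}\le\delta$. Also recommend $j$ on a mass $p_j-n^{-h}$ outside these $k$ sets of words, and recommend $0$ on the rest.

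After recommendation $j\ge1$, action $j$ has nonnegative expected payoff because $p_j\le\alpha$. Every other action has nonpositive expected payoff; for action $1$ this uses $\alpha\delta\le p_j$. After recommendation $0$, no action has positive expected payoff. The scheme is therefore obedient, and
\begin{equation}\label{eq:bench}
(1-\delta/\tau)\Lambda(\alpha)\le v_\theta(\bar x)\le\lambda\Lambda(\alpha).
\end{equation}
Recall that $\Lambda(\alpha)$ has law $G$.

\emph{Passing to a limit.} Hold $\delta,n,H$ fixed. Take optimal commitments along a sequence $\eta\to0$ that attains $\limsup_{\eta\to0}\Vs$. By compactness, a subsequence converges to some $(x,C)$. The limit satisfies \eqref{eq:ic} for $\eta=0$. It also satisfies
\begin{equation}\label{eq:obed}
\sum_iC^\theta_{ij}\le\alpha\sum_iZ_{wg_j}(i)C^\theta_{ij}\qquad(j\ge2),
\end{equation}
because this obedience constraint is the same for all $\eta>0$.

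For fixed $(h,\alpha)$, let $p^h_l$ and $r^h_{jl}$ be the averages over $(w,g)$ of $\sum_iC^\theta_{il}$ and $\sum_iZ_{wg_j}(i)C^\theta_{il}$, respectively. Since $wg_j$ is uniform in $[n]^h$, we have $\sum_lr^h_{jl}=1$ for every $x$. The follower's average utility is
\[
u^h=\alpha\sum_j\lambda_jr^h_{j1}-p^h_1\in[0,\lambda].
\]

\emph{Action $1$.} Fix $h$. A type may misreport only $\alpha$, or always play $0$. So Lemma~\ref{lem:price}, with $B=\infty$, applies to the functions $\sum_j\lambda_jr^h_{j1}/\lambda$ and $p^h_1/\lambda$ of $\alpha$. It gives
\begin{equation}\label{eq:act1}
\E_\alpha[p^h_1]\le\lambda W_1(G).
\end{equation}

\emph{The other actions.} Fix $\alpha$ and $h<H$. A type $(h+1,wc,g',\alpha)$, where $c$ is a letter, can deviate as follows. He draws $j$ with probability $\lambda_j/\lambda$, and then a uniform tuple $g$ with $g_j=c$. He reports $(h,w,g,\alpha)$. He plays $1$ after recommendation $1$ or $j$, and plays $0$ otherwise.

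Average this deviation over his type. Given $j$, the pair $(w,g)$ is uniform and independent of $g'$. The average over $g'$ of his payoff vector for action $1$ is $\alpha\lambda Z_{wg_j}-1$. Therefore
\begin{align*}
u^{h+1}&\ge\sum_{j\ge1}\frac{\lambda_j}{\lambda}\big(\alpha\lambda r^h_{j1}-p^h_1\big)+\frac\delta\lambda\sum_{j\ge2}\big(\alpha\lambda r^h_{jj}-p^h_j\big)\\
&\ge u^h+\frac{\delta^2}{\lambda}\sum_{j\ge2}p^h_j .
\end{align*}
The last step uses \eqref{eq:obed} and $\lambda-1\ge\delta$. Summing over $h<H$, and bounding the contribution of level $H$ by $1$, yields
\[
\sum_{h=1}^H\sum_{j\ge2}p^h_j\le\frac{\lambda^2}{\delta^2}+1\le\frac5{\delta^2}.
\]
With \eqref{eq:act1}, this shows that
\[
\limsup_{\eta\to0}\Vs\le\lambda L_1W_1(G)+\frac{5L_k}{\delta^2H}.
\]
Choose $\delta$ small, then $H$ large, and then $\eta$ small. Together with \eqref{eq:bench}, this proves (b).
\end{proof}

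\subsection{Proof of Theorem~\ref{thm:leak}}\label{app:leak}
\begin{proof}[Proof of (a)]
Discard the actions with $x_i=0$, and write $V=\Vo(x)$ and $I=I(x)$. Let $\chi(s)=s\ln s-s+1\ge0$. We use the elementary inequality
\begin{equation}\label{eq:young}
s\ln u\le\chi(s)+u-1\qquad(s\ge0,\ u>0).
\end{equation}
Fix a type and drop its subscript. Put
\[
D_+=\E_x[\chi(f)\one\{f>1\}],\qquad D_-=\E_x[\chi(f)\one\{f\le1\}]\le1 .
\]
The mean of $D_++D_-$ over types is $I$. Let $y^*$ be an obedient test with $\E_x[fy^*]=v$, and let $A=\E_x[a^+]$. Put $t=a^-/A$ if $A>0$, and $t=0$ otherwise. Since $\E_x[ay^*]\ge0$,
\begin{equation}\label{eq:cost}
\E_x[ty^*]\le1 .
\end{equation}

\emph{Step 1: one menu.} For an intensity $c\in(0,1]$ and a volume $b>0$, offer the tests
\[
y=\tfrac14\Big(\min\{1,\E_x[w]/b\}\,z+c\,w\Big),\qquad z,w\in[0,1]^M .
\]
We claim that if $b\ge2(v+D_-)$, then some optimal option of the follower pays the leader at least
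\begin{equation}\label{eq:onemenu}
\tfrac c4\,\E_x\big[fy^*\one\{cbt<1\}\big].
\end{equation}
The menu contains $0$, and all its tests are at most $1/2$ entrywise. So every reversal pays the leader at least $1/2$, which exceeds \eqref{eq:onemenu}. If no reversal is optimal, the follower may take $z=\one\{a>0\}$ together with any $w$ that maximizes
\[
A\min\{1,\E_x[w]/b\}+c\,\E_x[aw].
\]
The leader then earns at least $\frac c4\E_x[fw]$. There are three cases.
\begin{itemize}
\item If $A=0$, then $w=y^*$ is a maximizer, and $\E_x[fw]=v$.
\item If $A>0$ and $\E_x[w]<b$, then $w_i=1$ whenever $cbt_i<1$. Otherwise, raising $w_i$ would increase the objective at the rate $x_i(A/b+ca_i)>0$.
\item If $A>0$ and $\E_x[w]\ge b$, we use $f\ge\frac12-\chi(f)\one\{f\le1\}$, which follows from \eqref{eq:young} with $u=1/e$. It gives $\E_x[fw]\ge b/2-D_-\ge v$.
\end{itemize}
In each case the claim follows.

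\emph{Step 2: a random intensity.} Put $R=4e^{2+I/V}$. Draw $c$ with density $1/(Rc^2)$ on $[1/R,1]$, and stay silent with the remaining probability $1/R$. The average of \eqref{eq:onemenu} is at least
\begin{equation}\label{eq:avg}
\frac1{4R}\,\E_x\big[fy^*\big(\ln R-\ln\max\{1,bt\}\big)\big].
\end{equation}
Let $u=\max\{1,bt/4\}$, so that $\ln\max\{1,bt\}\le\ln4+\ln u$. We have
\[
f\ln u\le\chi(f)\one\{f>1\}+bt/4 .
\]
Where $f>1$, this follows from \eqref{eq:young}. Elsewhere it follows from $0\le\ln u\le u-1$. By \eqref{eq:cost}, the quantity \eqref{eq:avg} is therefore at least
\[
\frac1{4R}\Big(v\ln\frac R4-D_+-\frac b4\Big).
\]

\emph{Step 3: a random volume.} Let $J=\lceil\log_2(4/V)\rceil\le3\ln(e/V)$. Draw $b$ uniformly from $\{2V,4V,\dots,2^JV\}$, independently of $c$. Since $2(v+D_-)\le4\le2^JV$, some value in this set satisfies $b\ge2(v+D_-)$. The smallest such value also satisfies $b/4\le v+D_-+V/2$. All other values give the leader a nonnegative payoff. By Lemma~\ref{lem:menu}, she is guaranteed
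\[
\frac1{4RJ}\Big(v\Big(1+\frac IV\Big)-D_+-D_--\frac V2\Big)
\]
against this type. The law of $(c,b)$ does not depend on the type. Averaging over types gives
\[
\Vs(x)\ge\frac V{8RJ}\ge\frac{\Phi(V,I)}{96e^2}\ge\frac{\Phi(V,I)}{710}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
\emph{The game.} Let $G$ be supported on finitely many rationals in $(0,1)$, and let $R\ge1$ be rational. Choose $M$ so that $\alpha M/R$ is an integer for every $\alpha$ in the support, and let $\eta>0$.

Let $\nu$ be the following law of $\theta=(i,S,\alpha)$. Draw $\alpha\sim G$, then a uniform set $S\subset[M]$ of size $\alpha M/R$, and then a uniform $i\in S$. Let $f_\theta$ equal $R$ on $S$ and $(1-\alpha)/(1-\alpha/R)\in(0,1]$ elsewhere. Then $\E_{\bar x}[f_\theta]=1$. By symmetry, the $\nu$-average of $f_\theta$ is $1$ at every action. So $\mu(\theta\mid l)=\nu(\theta)f_\theta(l)$ is a channel, and
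\[
I(\bar x)\le\E[\alpha]\ln R .
\]
Let $F^\theta(\cdot,0)=0$ and $F^\theta(\cdot,1)=a_\theta/f_\theta$, where
\[
a_\theta=(1+\eta)\frac\alpha R\,Me_i-1-\eta\,\one_{S\setminus\{i\}} .
\]
We have $\E_{\bar x}[a_\theta\one_S]=\eta/M\ge0$, and $a_\theta<0$ outside $S$. So $\one_S$ is obedient at $\bar x$, and $\Vo(\bar x)\ge\E\alpha$.

\emph{The upper bound.} Keep the vectors $f_\theta$ and $a_\theta$ fixed, and take any $x$. Type $\theta$ still ranks tests by $\E_x[a_\theta y]$. The leader's payoff from incentive compatible tests $y^\theta$ is the $\nu$-average of $\E_x[f_\theta y^\theta]$. Let $p(\alpha)$ and $r(\alpha)$ be the $\nu$-averages, given $\alpha$, of $\E_x[y^\theta]$ and $Mx_iy^\theta_i$. Note that $r\le1$.

Fix $(i,\alpha)$, and average the constraint that $S$ does not imitate $S'$ over independent $S$ and $S'$. Only the last term of $a_\theta$ depends on $S$, so the other terms cancel. After dividing by $\eta$, we obtain
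\[
\E_S\,\E_x[\one_{S\setminus\{i\}}y^S]\le\E_{S,S'}\,\E_x[\one_{S\setminus\{i\}}y^{S'}]\le\frac\alpha R\,\E_S\,\E_x[y^S].
\]
The second step uses $(|S|-1)/(M-1)\le\alpha/R$. Since $f_\theta\le1+R\one_{S\setminus\{i\}}+Re_i$, the leader's payoff is at most $2\E[p(\alpha)]+R/M$.

Now let $\eta\to0$ and pass to a convergent subsequence of optimal commitments, as in Appendix~\ref{app:many}. In the limit, utility does not depend on $S$. The constraints against misreporting $(S,\alpha)$ and against always playing $0$ show that $(r,p)$ satisfies Lemma~\ref{lem:price} with values $\alpha/R$. Hence
\begin{equation}\label{eq:leakupper}
\limsup_{\eta\to0}\Vs\le\frac{2\Rev_\infty(G)}R+\frac RM .
\end{equation}

\emph{The parameters.} Let $\rho\in(0,1)$ solve $\rho\ln(e/\rho)=V$. Since $\rho\le V$, we have $\rho\le V/\ln(e/V)$. Take $\rho'$ slightly above $\rho$, and round the law $G^{\rho'}$ of Appendix~\ref{app:cor} down to a fine rational grid in $(0,1)$. This gives a law $G$ with $\Rev_\infty(G)\le\rho'$ whose mean $V'\ge V$ is arbitrarily close to $V$. Choose a rational $R\in[1,e^{I/V'}]$ close to the right endpoint.

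Then $\Vo(\bar x)\ge V$ and $I(\bar x)\le I$, and the first term of \eqref{eq:leakupper} can be made smaller than $\frac52\Phi(V,I)$. Taking $M$ large and then $\eta$ small gives $\Vs\le3\Phi(V,I)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BTXZ} Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi. Regret-minimizing Bayesian persuasion. arXiv:2105.13870, 2021.
\bibitem{BGL} D. Bergemann, T. Gan, and Y. Li. Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024, 2023.
\bibitem{BS} D. Bergemann and K. Schlag. Pricing without priors. \emph{Journal of the European Economic Association}, 6, 2008.
\bibitem{CS} O. Candogan and P. Strack. Optimal disclosure of information to privately informed agents. \emph{Theoretical Economics}, 18, 2023.
\bibitem{Car} V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira. Optimal selling mechanisms under moment conditions. \emph{Journal of Economic Theory}, 177, 2018.
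\bibitem{CMG} M. Castiglioni, A. Marchesi, and N. Gatti. Bayesian persuasion meets mechanism design: Going beyond intractability with type reporting. arXiv:2202.00605, 2022.
\bibitem{CK} V. Conitzer and D. Korzhyk. Commitment to correlated strategies. In \emph{AAAI}, 2011.
\bibitem{Fra} A. Frankel. Aligned delegation. \emph{American Economic Review}, 104, 2014.
\bibitem{GS} Y. Guo and E. Shmaya. The interval structure of optimal disclosure. \emph{Econometrica}, 87, 2019.
\bibitem{JS} M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.
\bibitem{KG} E. Kamenica and M. Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101, 2011.
\bibitem{KMZL} A. Kolotilin, T. Mylovanov, A. Zapechelnyuk, and M. Li. Persuasion of a privately informed receiver. \emph{Econometrica}, 85, 2017.
\bibitem{Kuw} K. Kuwahara. The capacity cost of informational screening. arXiv:2609.39077, 2026.
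\bibitem{LR} J.-J. Laffont and J. Robert. Optimal auction with financially constrained buyers. \emph{Economics Letters}, 52, 1996.
\bibitem{LZ} T. Li and Q. Zhu. Commitment with signaling under double-sided information asymmetry. arXiv:2212.11446, 2022.
\bibitem{Mye} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.
\bibitem{Xu16} H. Xu, R. Freeman, V. Conitzer, S. Dughmi, and M. Tambe. Signaling in Bayesian Stackelberg games. In \emph{AAMAS}, 2016.
\bibitem{Xu15} H. Xu, A. X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi, and M. Tambe. Security games with information leakage: Modeling and computation. In \emph{IJCAI}, 2015.
\end{thebibliography}
\end{document}
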